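# Near-Optimal Euclidean Hashing from Products of Cosines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Andoni and Indyk that the $c$-approximate near neighbor problem in $d$-dimensional Euclidean space can be solved with query time $O(dn^{1/c^2+o(1)})$ and space $O(dn+n^{1+1/c^2+o(1)})$. Our hash function compares products of random cosines with random thresholds. Its analysis consists of one trigonometric identity and one swapping argument. It needs no dimension reduction, no embedding into a sphere, and no estimates of volumes or Gaussian tails. The $o(1)$ term is $O((\log\log n/\log n)^{1/3})$, slightly smaller than the original one.

## 1. Introduction

In the *$c$-approximate near neighbor* problem we must preprocess $n$ points of $\mathbb R^d$ so that, given a query within distance 1 of one of them, we can quickly find one within distance $c$. The standard tool is *locality-sensitive hashing* (LSH), due to Indyk and Motwani [13]. Suppose that a random hash function makes near pairs collide with probability at least $p_1$, and far pairs with probability at most $p_2$. Then one obtains query time about $n^\rho$ and space about $n^{1+\rho}$, where $\rho=\ln(1/p_1)/\ln(1/p_2)$.

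The first families had $\rho$ close to $1/c$ [13, 11]. Andoni and Indyk [1] reached $1/c^2+o(1)$, which is optimal for data-independent hashing [16]. (Data-dependent methods do better, with considerably more work [6].) Their hash function projects to a low dimension and covers the image by shifted grids of balls. The proof needs a covering lemma, two-sided estimates for the volume of a cap, and the integration of those estimates against a $\chi^2$ density.

The simplest earlier proofs that we know of pass through the unit sphere. There one hashes or filters a point according to its inner products with random vectors [3, 6, 2, 8, 5, 10]. See [4, Sections 4.2–4.3] for an outline, and Becchetti et al. [7] for a recent elementary treatment of the spherical case. This route needs upper and lower bounds on the probability that two correlated Gaussians both exceed a high threshold, or the corresponding bounds for intersections of caps. It also needs a separate reduction from $\mathbb R^d$ to the sphere, whose distortion must be controlled. The version closest to ours is Christiani's [10], which performs this reduction with the random Fourier features of Rahimi and Recht [18].

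**Our results.** We describe an LSH family that acts directly on $\mathbb R^d$ and needs none of these estimates (see Figure 1). It has parameters $t$ and $\epsilon$, and takes time $d\,2^{O(t)}$ to evaluate. For any two points $x,y$ at distance $r$, it satisfies

$$\frac{K(r)^t}{6t}\ \le\ \Pr[h(x)=h(y)]\ \le\ 2K(r)^t,\qquad\text{where}\quad K(r)=\frac{8+e^{-\epsilon r^2}}{9}. \tag{1}$$

This yields the main theorem of [1] (Theorem 3.3 there), with the stronger space bound stated in the abstract of that paper. Our exponent is

$$1/c^2+O\big((\log\log n/\log n)^{1/3}\big),$$

against $1/c^2+O(\log\log n/\log^{1/3}n)$ in [1]. The proof is self-contained; the standard passage from a hash family to a data structure is proved in Appendix A. We make no claim of practical efficiency, and we do not treat the near-linear space and Leech lattice variants discussed in [1].

| Proof | Preliminary map | Source of the collision bounds |
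|---|---|---|
| Ball partitioning [1] | projection to $\mathbb R^t$, which is then covered by grids of balls | cap volumes, $\chi^2$ integrals and tails |
| Gaussian filters [6, 10, 7] | reduction to the sphere | univariate and bivariate Gaussian tails |
| here | none | the mean of a cosine, and a swapping argument |

**Figure 1.** Ingredients of proofs of the exponent $1/c^2+o(1)$ in $\mathbb R^d$.

### 1.1 Techniques

We take a random positive cosine wave on $\mathbb R^d$ and let $F$ be the product of $t$ independent copies. A point $x$ passes a *test* if $F(x)^2$ is at least a uniformly random threshold. The hash value of $x$ is the index of the first test that it passes.

Two points both pass a test with probability $\mathbb E\min(F(x),F(y))^2$. This quantity is awkward, but its upper bound $\mathbb E[F(x)F(y)]$ factors over the waves and equals exactly $2^{-t}K(r)^t$. For small $\epsilon$ we have $K(r)\approx e^{-\epsilon r^2/9}$, and the square of $r$ here is the source of the exponent $1/c^2$.

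It remains to show that the upper bound is nearly tight. The Cauchy–Schwarz inequality would give only the exponent $2/c^2$. Instead, we exchange the factors of $F(x)$ and $F(y)$ one at a time. An exchange alters neither the joint distribution of the two numbers nor their product. At the end they have traded places, so at some step they are within a constant factor of each other. Thus the upper bound loses only a factor $O(t)$.

The components have a history. Hashing to the first accepted trial is the *consistent sampling* of Broder [9], Kleinberg and Tardos [15], and Holenstein [12], and it also underlies [1]. The waves are shifted Fourier features [18], and Raginsky and Lazebnik [17] hash by comparing one such feature with a random threshold. The closest construction is that of Kindler, O'Donnell, Rao and Wigderson [14]. Building on Raz [19], they apply consistent sampling to a product of squared sines, and analyze it through the square root of the density. Their aim is to separate nearby points with probability $O(\|x-y\|)$, whereas we need matching bounds on exponentially small collision probabilities. The swapping step is an instance of the familiar hybrid argument. Our contribution is to combine these ideas into a family satisfying (1).

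## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the inner product. If $a\sim N(0,\sigma^2I_d)$, then $\langle a,v\rangle\sim N(0,\sigma^2\|v\|^2)$. We will use only the symmetry of this distribution and its characteristic function.

**Fact 2.1.** *If $Z\sim N(0,\sigma^2)$, then $\mathbb E\cos Z=e^{-\sigma^2/2}$.*

### 2.2. Problem definition

Throughout, $c>1$ and $\delta\in(0,1)$ are constants. By scaling, we take the near radius to be 1.

**Definition 2.2** ($c$-NN). *Preprocess a set $P$ of $n$ points in $\mathbb R^d$ into a randomized data structure with the following guarantee. For each $q\in\mathbb R^d$ within distance $1$ of $P$, with probability at least $1-\delta$ the structure returns a point of $P$ within distance $c$ of $q$.*

We work in the real RAM model, with unit-cost uniform and Gaussian samples. We also charge unit cost for a cosine; Appendix B shows that this is only a convenience.

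### 2.3. Locality-Sensitive Hashing

**Definition 2.3.** *A random function $h$ on $\mathbb R^d$ is $(1,c,p_1,p_2)$-sensitive if $\Pr[h(x)=h(y)]$ is at least $p_1$ whenever $\|x-y\|\le1$, and at most $p_2$ whenever $\|x-y\|\ge c$. Its exponent is $\rho=\ln(1/p_1)/\ln(1/p_2)$.*

**Fact 2.4** ([13]). *Let $h$ be $(1,c,p_1,p_2)$-sensitive with $p_2\le1/2$. Suppose that its values fit in $O(1)$ words, and that it can be sampled, stored and evaluated in time and space $\tau\ge d$. Put $L=n^\rho/p_1$. Then $c$-NN can be solved with query time $O(L\tau\log^2n)$, space $O(dn+L(n+\tau)\log n)$, and preprocessing time $O(nL\tau\log^2n)$.*

The proof is recalled in Appendix A.

## 3. Main algorithm

We define the family, prove (1), and then choose the parameters.

### 3.1. LSH family for $l_2$

Fix an integer $t\ge1$ and a real $\epsilon>0$. A *wave* is the random function

$$g(x)=\frac{2+\cos(\langle a,x\rangle+\theta)}{3}\ \in\ \left[\tfrac13,1\right],$$

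where $a\sim N(0,2\epsilon I_d)$, and $\theta$ is uniform in $[0,2\pi)$ and independent of $a$. A *test* consists of $t$ waves $g_1,\dots,g_t$ and a uniform threshold $z\in[0,1]$, all independent. A point $x$ *passes* the test if

$$\big(g_1(x)\cdots g_t(x)\big)^2\ge z .$$

**Ideal LSH family.** Draw an infinite sequence of independent tests, and let $\tilde h(x)$ be the index of the first one that $x$ passes.

**Actual LSH family.** Keep only the first $U=t2^t$ tests, and let $h(x)=\min(\tilde h(x),U+1)$, as in Figure 2. This function can be sampled, stored and evaluated in time and space $\tau=O(dtU)=d\,2^{O(t)}$.

> **Sampling $h$.** For $u=1,\dots,U$ and $j=1,\dots,t$, independently draw $a_{uj}\sim N(0,2\epsilon I_d)$, a uniform $\theta_{uj}\in[0,2\pi)$, and (once for each $u$) a uniform $z_u\in[0,1]$.
>
> **Evaluating $h(x)$.** Return the least $u$ such that
> $$\prod_{j=1}^t\left(\frac{2+\cos(\langle a_{uj},x\rangle+\theta_{uj})}{3}\right)^2\ge z_u,$$
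> or $U+1$ if there is none.

**Figure 2.** The hash function.

### 3.2. Analysis of the LSH family

Fix $x,y\in\mathbb R^d$ and let $r=\|x-y\|$. Note that $K(r)=(8+e^{-\epsilon r^2})/9$ is decreasing, with $K(0)=1$ and $K(r)>8/9$. We begin with a single wave.

**Lemma 3.1.** *The pairs $(g(x),g(y))$ and $(g(y),g(x))$ have the same distribution, and $\mathbb E[g(x)g(y)]=K(r)/2$.*

*Proof.* Let $Z=\langle a,x-y\rangle\sim N(0,2\epsilon r^2)$, and let $\phi=\theta+\langle a,x+y\rangle/2$, taken modulo $2\pi$. For every value of $a$ the angle $\phi$ is uniform, so it is independent of $Z$. We have

$$3g(x)=2+\cos(\phi+Z/2),\qquad 3g(y)=2+\cos(\phi-Z/2).$$

Replacing $Z$ by $-Z$ proves the first claim. Multiplying the two equations gives

$$9g(x)g(y)=4+2\cos(\phi+Z/2)+2\cos(\phi-Z/2)+\tfrac12\cos2\phi+\tfrac12\cos Z .$$

The three terms containing $\phi$ have mean zero. By Fact 2.1, $9\,\mathbb E[g(x)g(y)]=4+\frac12e^{-\epsilon r^2}$. □

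The next lemma is the heart of the proof.

**Lemma 3.2.** *We have $K(r)^t/(6t)\le\Pr[h(x)=h(y)]\le2K(r)^t$.*

*Proof.* Consider one test, and put $X=\prod_jg_j(x)$ and $Y=\prod_jg_j(y)$. By Lemma 3.1 and independence, $\mathbb E[XY]=2^{-t}K(r)^t$. The case $r=0$ shows that every point passes with probability exactly $2^{-t}$. Both $x$ and $y$ pass with probability $m=\mathbb E[\min(X,Y)^2]$. We claim that

$$\frac{\mathbb E[XY]}{3t}\ \le\ m\ \le\ \mathbb E[XY]. \tag{2}$$

The upper bound holds because $\min(X,Y)^2\le XY$. For the lower bound, swap the first $i$ factors of the two products:

$$X_i=\prod_{j\le i}g_j(y)\prod_{j>i}g_j(x),\qquad Y_i=\prod_{j\le i}g_j(x)\prod_{j>i}g_j(y)\qquad(0\le i\le t).$$

Then $X_iY_i=XY$. By Lemma 3.1 and independence, each pair $(X_i,Y_i)$ is distributed as $(X,Y)$.

Let $s_i=\log_3(X_i/Y_i)$. Since waves take values in $[\frac13,1]$, we have $|s_i-s_{i-1}|\le2$. Also $s_t=-s_0$. Hence $|s_i|\le1$ for some $i\in\{1,\dots,t\}$, since otherwise the sequence would have to jump over $[-1,1]$. For this $i$ we have $\min(X_i,Y_i)^2\ge X_iY_i/3$. So, for every outcome of the waves,

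$$\sum_{i=1}^t\min(X_i,Y_i)^2\ \ge\ \frac{XY}{3}.$$

Each summand has expectation $m$, which proves (2).

Now let $M$ be the probability that at least one of $x,y$ passes a test, so that $2^{-t}\le M\le2\cdot2^{-t}$. We have $\tilde h(x)=\tilde h(y)$ exactly when the first test passed by either point is passed by both. This has probability $m/M$, which by (2) lies between $K(r)^t/(6t)$ and $K(r)^t$.

Finally, every collision of $\tilde h$ is a collision of $h$. Any other collision of $h$ requires $\tilde h(x)>U$, an event of probability $(1-2^{-t})^U\le e^{-t}\le K(r)^t$. □

**Lemma 3.3.** *Let $t$ exceed a sufficiently large absolute constant, and let $\epsilon=\sqrt{(\ln t)/t}$. Then $h$ is $(1,c,p_1,p_2)$-sensitive with $p_1\ge2^{-O(t)}$, $p_2\le1/2$, and $\rho=1/c^2+O(\epsilon)$.*

*Proof.* Put $\lambda=\epsilon t/9$ and $\gamma=1/c^2+\epsilon\le2$. The AM–GM inequality gives $K(1)\ge e^{-\epsilon/9}$. The inequality $e^{-u}\le1/(1+u)$, for $u=\epsilon c^2$, gives

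$$K(c)\ \le\ 1-\frac19\cdot\frac{\epsilon c^2}{1+\epsilon c^2}\ =\ 1-\frac{\epsilon}{9\gamma}\ \le\ e^{-\epsilon/(9\gamma)}.$$

As $K$ is decreasing, Lemma 3.2 lets us take $p_1=e^{-\lambda}/(6t)$ and $p_2=2e^{-\lambda/\gamma}$. These satisfy the stated bounds, because $\lambda\le t$ and $\lambda\to\infty$ with $t$. Since $\ln t=9\epsilon\lambda$, we obtain

$$\rho=\gamma\cdot\frac{\lambda+\ln(6t)}{\lambda-\gamma\ln2}=\gamma\,(1+O(\epsilon))=\frac1{c^2}+O(\epsilon).\qquad\square$$

**Theorem 3.4.** *Let $\eta=(\ln\ln n/\ln n)^{1/3}=o(1)$. For every constant $c>1$ and every $d$, the $c$-NN problem in $l_2^d$ can be solved with query time $O(dn^{1/c^2+O(\eta)})$, space $O(dn+n^{1+1/c^2+O(\eta)})$, and preprocessing time $O(dn^{1+1/c^2+O(\eta)})$.*

*Proof.* We may assume that $n$ is large. Apply Lemma 3.3 with $t=\lceil\eta\ln n\rceil$. Then

$$\epsilon^2=\frac{\ln t}{t}=O\left(\frac{\ln\ln n}{\eta\ln n}\right)=O(\eta^2),$$

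so $\rho=1/c^2+O(\eta)$. Each of $\tau/d$, $1/p_1$ and $\log n$ is at most $2^{O(t)}=n^{O(\eta)}$. Fact 2.4 now gives all three bounds. In the space bound, the hash functions occupy $O(L\tau\log n)=O(dn^{1/c^2+O(\eta)})$ words, which is $O(dn)$ because $c>1$. □

**Remark.** The Euclidean norm entered only through the symmetry of $Z$ and the value of $\mathbb E\cos Z$. For $0<s\le2$, draw the coordinates of $a$ independently from the stable law with characteristic function $e^{-\epsilon|u|^s}$. Then $\mathbb E\cos Z=e^{-\epsilon\|x-y\|_s^s}$, and the same three lemmas give an LSH family for $l_s$ with exponent $1/c^s+O(\epsilon)$. This exponent was obtained with filters in [10].

## A. From hash functions to a data structure

*Proof of Fact 2.4* (following [13]). Let $k=\lceil\log_{1/p_2}n\rceil=O(\log n)$. Then $p_2^k\le1/n$ and $p_1^k\ge p_1n^{-\rho}=1/L$.

Store $P$ once, and build $T=\lceil2L\rceil$ independent tables. Each table has $k$ independent copies $h_1,\dots,h_k$ of $h$. It holds the keys $(h_1(x),\dots,h_k(x))$ for $x\in P$ in sorted order, each with a pointer to its point.

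Given $q$, locate its key in each table by binary search, and examine the points sharing that key. Return the first one within distance $c$ of $q$. Give up after $10T$ examinations in total. A query takes time $O(T(k\tau+k\log n+d))$, the space is $O(dn+Tk(n+\tau))$, and preprocessing takes time $O(nTk(\tau+\log n))$. These are within the stated bounds.

Suppose that $x^*\in P$ is within distance 1 of $q$. The probability that it shares the key of $q$ in no table is at most $(1-1/L)^T\le e^{-2}$. Points farther than $c$ from $q$ share its key at most $Tnp_2^k\le T$ times in expectation. By Markov's inequality, they do so $10T$ or more times with probability at most $1/10$. If neither event occurs, the query succeeds. The failure probability is therefore at most $e^{-2}+1/10<1/4$, and a constant number of independent copies reduces it to $\delta$. □

## B. Evaluating the cosines

Exact cosines are not needed in Theorem 3.4. After reducing the argument modulo $2\pi$, $O(\log n)$ terms of the Taylor series give the cosine to within $n^{-3}$. Clip the result to $[-1,1]$.

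The product in Figure 2 then changes by at most $tn^{-3}$. Since the threshold is uniform and independent of the product, the outcome of a given test on a given point changes with probability at most $tn^{-3}$. There are at most $n^{1+1/c^2+o(1)}$ pairs consisting of a test in the data structure and a point of $P\cup\{q\}$. So, with probability $1-o(1)$, no outcome changes. The extra factor $O(\log n)$ in the running time is absorbed in $n^{O(\eta)}$.
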